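# Interplay Between Imputation Horizon and Statistical Accuracy in Causal Panel Data: A Four-Fifths Law

Claude

*Autonomous unpublished manuscript*

*Key words*: causal panel data, staggered adoption, nuclear norm, minimax risk, proximal gradient descent

## 1. Introduction

Nuclear norm penalization is a standard way to impute the untreated outcomes of units that have adopted a treatment. Athey et al. (2021) study it under very few assumptions: the mean matrix is bounded and has low rank, adoption times are independent, and each unit has a positive probability of never adopting. R. Chen (manuscript, Section 4) sharpens their Frobenius error bound and describes how it depends on running time.

These assumptions do not allow the whole matrix to be recovered. If a factor is dormant in the first half of the panel, the data say nothing about its loadings on early adopters. Neither Frobenius bound can therefore hold as stated (Remark 5). This raises a question about the same model:

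> How far past its adoption date can a unit be imputed, and how accurate is the nuclear norm estimator over that range after a given number of iterations?

We answer it for adoption times that are spread over the panel. Let the rank be at most $R\ge2$, and score the first $h\approx\omega T$ periods after each adoption, where $R\omega\le1$. In a large $N\times T$ panel with penalty $\lambda$, the worst-case mean squared error has the following exact orders.

| Estimator | Worst-case error |
|---|---|
| Best possible, attained with one SVD and ridge regression | $R\omega$ |
| Nuclear norm, after $k\gg\sqrt{NT}/\lambda$ iterations | $(R\omega)^{4/5}$ |
| Nuclear norm, after $k\ll\sqrt{NT}/(\lambda\log^2T)$ iterations | $1$ |

So the nuclear norm is accurate on every horizon where any method can be, namely $h\ll T/R$. It needs no incoherence, no lower bound on singular values, and no condition that the factors be visible before treatment. Its rate, however, is polynomially slower than the optimal one.

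The upper bound is for the penalized estimator clipped to the entrywise box at the end. The lower bound $(R\omega)^{4/5}$ also holds when the box is imposed as a constraint, as it is by the inner loop of R. Chen's algorithm. That inner loop therefore cannot improve the order of the worst-case error.

### 1.1. Our setting

Let $N,T\ge2$ and $1\le R\le\min\{N,T\}$. The matrix $L^*\in\mathbb R^{N\times T}$ has rank at most $R$, and we scale it so that $|L^*|_\infty\le1$. The adoption times $t_1,\dots,t_N\in[T]$ are independent and satisfy
$$
\mathbb P(t_i=T)\ge p_c,\qquad \mathbb P(t_i=t)\le\kappa/T\quad(t<T), \tag{1}
$$
where $0<p_c<1$ and $\kappa>0$. Their laws may depend on $i$ and on $L^*$. The second condition in (1) is our only addition to the model.

We observe $Y=L^*+\varepsilon$ on $\mathcal O=\{(i,t):t\le t_i\}$. The entries of $\varepsilon$ are independent, centered, $\sigma$-sub-Gaussian, and independent of the $t_i$. Let $\mathcal P$ be the class of all such models.

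For $1\le h\le T$, put $\mathcal W_h=\{(i,t):t_i<t\le\min(t_i+h,T)\}$ and
$$
\ell_h(L)=\frac1{Nh}\sum_{(i,t)\in\mathcal W_h}\big(\operatorname{clip}(L_{it})-L^*_{it}\big)^2,
$$
where clip is the projection onto $[-1,1]$. These are the cells used by an event study with $h$ post-treatment periods. Note that $\ell_h\le4$.

The objective function is
$$
F(L)=\tfrac12\|P_{\mathcal O}(Y-L)\|_F^2+\lambda\|L\|_*.
$$

All limits are taken with $R,\sigma,p_c,\kappa$ fixed, $N,T\to\infty$, $h\le T/R$, and
$$
h/T\to\omega>0,\qquad \sqrt{N+T}=o(\lambda),\qquad \lambda\log T=o(\sqrt{NT}). \tag{2}
$$
In our normalization, the penalty of R. Chen's Theorem 5 satisfies (2) whenever $\sigma>0$ and $\log^5(N+T)=o(\min\{N,T\})$.

### 1.2. Related Literature

Bai and Ng (2021), Choi and Yuan (2023), and Yan and Wainwright (2024) obtain entrywise guarantees when the factors are strong enough and well represented in the observed blocks. Yan and Wainwright also note the absence of optimality guarantees for the nuclear norm under staggered adoption. The obstruction caused by an unobserved factor is familiar in this literature; see Bordino et al. (2026) for a formal lower bound. Capponi and Stojnic (2024) compute asymptotic errors of nuclear norm minimization with missing blocks. Our bounds are uniform over all bounded low-rank matrices and are indexed by the horizon.

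The closest idea is due to J. Chen (2023), who uses random treatment timing to turn online regret into risk. He obtains one-step excess risk $O(N\log T/T)$ for synthetic control, relative to the best weighted average of controls. We borrow this use of random timing. In our problem the forecasting rule is chosen by a convex program that depends on all the adoption times, and the error is measured against $L^*$.

Several of our tools are classical.

- The ridge interpretation of the nuclear norm appears in Argyriou et al. (2008) and Mazumder et al. (2010).
- Telescoping identities for kernel forecasts appear in Zhdanov and Kalnishkan (2013), and log-determinant bounds in Srinivas et al. (2010).
- The Schur complement recursion for semiseparable matrices goes back at least to Gohberg et al. (1985).
- The estimator of Section 4 is a variant of robust synthetic control (Amjad et al. 2018).

To our knowledge, the horizon rates, Lemma 1, and the example proving sharpness of the exponent $4/5$ are new.

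### 1.3. Organization of the Paper

Section 2 gives two general results on kernel forecasts. Section 3 applies them to the nuclear norm, and Section 4 determines the minimax rate. Section 5 lists what remains open. The proofs follow the references.

### 1.4. Notation and Definition

The positive constants $c,C$ depend only on $p_c$ and $\kappa$. We write $\|\cdot\|$ for the operator norm, or the Euclidean norm of a vector. The map $P_{\mathcal O}$ sets the entries outside $\mathcal O$ to zero, and $P^\perp_{\mathcal O}A=A-P_{\mathcal O}A$.

For a matrix $A$ with $N$ rows, $A_i$ is row $i$ written as a column, and $A_c$ is the submatrix of rows with $t_i=T$. For a set $J$ of periods, the subscript $J$ selects a principal submatrix of a $T\times T$ kernel, or rows of a $T\times R$ factor. For a square matrix $X$, $\mathcal S(X)$ is the symmetric matrix that agrees with $X$ on and above the diagonal.

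With a sufficiently large absolute constant $C_0$, put
$$
\bar e=C_0\sigma\sqrt{N+T},\qquad \zeta=\frac{RT\log(N+T)}{Nh}.
$$
Under (2) we have $\zeta\to0$.

**Definition 1 (Approximate stationarity).** A matrix $\tilde L$ is *$\delta$-stationary* if
$$
\lambda\Lambda=P_{\mathcal O}(Y-\tilde L)+G
$$
for some $\Lambda\in\partial\|\tilde L\|_*$ and some $G$ with $\|G\|_F\le\delta$. The minimizers of $F$ are the $0$-stationary matrices.

## 2. General Framework

### 2.1. Kernel Forecasts

A $T\times T$ matrix $H\succ0$ forecasts coordinate $t$ of a vector $x$ from its first $\tau$ coordinates by $H_{t,[\tau]}H_{[\tau]}^{-1}x_{[\tau]}$. Its errors on the noiseless rows are
$$
f_{it}(H)=L^*_{it}-H_{t,[t_i]}H_{[t_i]}^{-1}(L^*_i)_{[t_i]},\qquad t>t_i.
$$
For $0\le a<b\le T$, let $S_H(a,b)$ be the Schur complement of $H_{[a]}$ in $H_{[b]}$.

Put $\tau_j=\min(jh,T)$. For $0\le j<T/h$, *cohort $j$* consists of the units with $\tau_j\le t_i<\tau_{j+1}$. The scored periods of these units lie in $(\tau_j,\tau_{j+2}]$.

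**Proposition 1.** *Let $\rho\ge h/T$ be a number with $\bar\rho:=\rho+\sqrt{\rho\zeta}\le c$. With probability at least $1-(N+T)^{-2}$, the following hold.*

*(i) $\|P_{\mathcal O}\varepsilon\|\le\bar e$.*

*(ii) Every cohort has at most $\bar n=C(1+\zeta)Nh/T$ units.*

*(iii) For all $H\succ0$ and $s,m\ge0$ such that $\|S_H(\tau_j,\tau_{j+2})\|>s$ for at most $m$ cohorts,*
$$
\frac1{Nh}\sum_{\mathcal W_h}\min\{4,f_{it}(H)^2\}
\le C\,\frac{\bar\rho}{\rho}\left(\rho+\frac{mh}T+\frac{s\operatorname{tr}(L_c^*H^{-1}L_c^{*\top})}{NT}\right).
$$

**Remark 1.** Part (iii) is simultaneous in $H$, so the kernel may depend on all the data.

### 2.2. Semiseparable Kernels

We will see that the staircase shape of $\mathcal O$ forces the kernel chosen by the nuclear norm to be nearly semiseparable. The next lemma bounds the Schur complements of such kernels.

**Lemma 1 (Schur complement bound).** *Let $V,W\in\mathbb R^{T\times R}$ and $\mu\ge0$, and suppose that $H=\mu I+\mathcal S(VW^\top)\succ0$. For every $\nu>0$ there are numbers $R/\nu=\phi_0\ge\phi_1\ge\dots\ge\phi_T\ge0$ such that, for all $a<b$,*
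$$
\|S_H(a,b)\|\le2\mu+2\,\|(V+\nu W)_{(a,b]}\|^2\,(\phi_a-\phi_b).
$$

## 3. Application to Nuclear Norm Penalization

### 3.1. Statistical-Optimization Interplay

Following R. Chen, we first analyze approximate solutions without reference to an algorithm.

**Theorem 1.** *Let $\lambda>0$, $\delta\ge0$, and*
$$
\rho=\Big(\frac{Rh}T\Big)^{4/5}+\sqrt R\left(\frac{\lambda\log T}{\sqrt{NT}}+\frac{\sigma\sqrt{N+T}}{\lambda}\right)+\frac{R\delta}\lambda. \tag{3}
$$
*Under every model in $\mathcal P$, with probability at least $1-(N+T)^{-2}$, every $\delta$-stationary $\tilde L$ satisfies*
$$
\ell_h(\tilde L)\le C\big(\rho+\sqrt{\rho\zeta}\big).
$$

**Remark 2.** The exponent comes from a balance of two terms. With $x=Rh/T$, discarding about $Ru$ cohorts costs $ux$. By Lemma 1, the remaining cohorts cost $x^{1/2}u^{-3/2}$. The two agree at $u=x^{-1/5}$.

**Remark 3.** The theorem also covers very short horizons. For fixed $R,\sigma$ and $N=T$, taking $h=1$, $\lambda=T^{3/4}$ and $\delta=0$ gives a bound that tends to zero.

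### 3.2. Optimization Algorithm and Convergence

Proximal gradient descent with unit step size is the Soft-Impute algorithm of Mazumder et al. (2010):
$$
L^{(0)}=0,\qquad L^{(k)}=\operatorname{thresh}\big(P_{\mathcal O}Y+P_{\mathcal O}^\perp L^{(k-1)},\lambda\big),
$$
where thresh soft-thresholds the singular values.

**Proposition 2.** *Suppose that $\|P_{\mathcal O}\varepsilon\|\le\lambda/2$ and $k\ge2$. Then $L^{(k)}$ is $\delta_k$-stationary with $\delta_k=9\sqrt{RNT}/k$. Moreover,*
$$
\|P_{\mathcal O}^\perp L^{(k)}\|_F^2\le Ck\lambda\sqrt{RNT}\log^2T. \tag{4}
$$

### 3.3. Lower Bound

**Theorem 2.** *Let $R\ge2$ and assume (2). There is a sequence of models in $\mathcal P$, with identically distributed adoption times, for which the following holds. Suppose that, with probability tending to one, the estimator $\tilde L$ either*

*(a) is $o(\lambda)$-stationary, or*

*(b) satisfies $F(\tilde L)\le\min_{|L|_\infty\le1}F(L)+o(\lambda\sqrt{NT})$.*

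*Then $\ell_h(\tilde L)\ge c(R\omega)^{4/5}$ with probability tending to one.*

**Remark 4.** Case (b) includes the box-constrained estimator of Athey et al. and R. Chen. The example has a slow trend and a short recurring season whose effect switches on and off. The nuclear norm carries the last observed stage forward and so misses every switch. After two stages, a unit's loadings are determined by its noiseless history, so the later errors are not caused by a lack of identification.

### 3.4. Overall Result

**Theorem 3 (Four-fifths law).** *For $k\ge2$, let $\rho_k$ be (3) with $\delta=9\sqrt{RNT}/k$, and let $\mathcal R_k=\sup_{\mathcal P}\mathbb E\,\ell_h(L^{(k)})$. Then*
$$
\mathcal R_k\le C\big(\rho_k+\sqrt{\rho_k\zeta}\big).
$$
*Now let $R\ge2$ and assume (2). If $k\lambda/\sqrt{NT}\to\infty$, then*
$$
c(R\omega)^{4/5}\le\liminf\mathcal R_k\le\limsup\mathcal R_k\le C(R\omega)^{4/5},
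$$
*and the same bounds hold for exact minimizers of $F$. If $k\lambda\log^2T/\sqrt{NT}\to0$, then $\liminf\mathcal R_k\ge c$.*

## 4. Application to Ridge Forecasts and the Minimax Rate

The proof of Theorem 1 shows that the nuclear norm forecasts with the square root of a Gram matrix. A Gram matrix without the square root does better.

Let $\check L$ be the rank-$R$ truncated SVD of $Y_c$, taken to be zero if every unit adopts. Put $\gamma=Nh+4\bar e^2$ and $H=\check L^\top\check L+\gamma I$. For $t>t_i$, define
$$
L^{\rm ridge}_{it}=H_{t,[t_i]}H_{[t_i]}^{-1}(Y_i)_{[t_i]}.
$$

**Theorem 4.** *Let $\rho_*=Rh/T+\sigma^2R\,(T^{-1}\log T+N^{-1})$. For $2\le h\le T/R$,*
$$
c\,\frac{Rh}T\le\inf_{\hat L}\sup_{\mathcal P}\mathbb E\,\ell_h(\hat L)\le\sup_{\mathcal P}\mathbb E\,\ell_h(L^{\rm ridge})\le C\big(\rho_*+\sqrt{\rho_*\zeta}\big).
$$
*In particular, under (2) the minimax risk has order $R\omega$.*

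**Remark 5.** Take $R=1$, $h=T=N$, $p_c=1/2$ and $\kappa=2$. The proof shows that every estimator has worst-case mean squared error at least $1/18$ over the whole matrix.

For the same models, R. Chen's Theorem 5 and the bound in Section 5.2 of the arXiv version of Athey et al. assert that this error is $O(\log^3N/N)$ with probability tending to one. Their estimator is bounded, so both statements need further assumptions. In R. Chen's proof, the step that fails is display (EC.88), which bounds an expected maximum using only the individual expectations.

## 5. Discussion

When only low rank is assumed, the horizon determines what can be imputed. Nuclear norm penalization reaches the full feasible range of horizons, with exponent $4/5$ in place of the optimal exponent $1$. Proximal gradient descent attains that accuracy after about $\sqrt{NT}/\lambda$ iterations, and this count is necessary up to logarithms.

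Three points remain open. For the box-constrained estimator we have proved only the lower bound. For $R=1$ we have not determined the exact order for the nuclear norm. Finally, we do not claim that the finite-sample remainder terms are sharp.

## References

Amjad M, Shah D, Shen D (2018) Robust synthetic control. *J. Machine Learning Res.* 19(22):1–51.

Argyriou A, Evgeniou T, Pontil M (2008) Convex multi-task feature learning. *Machine Learning* 73:243–272.

Athey S, Bayati M, Doudchenko N, Imbens G, Khosravi K (2021) Matrix completion methods for causal panel data models. *J. Amer. Statist. Assoc.* 116:1716–1730. arXiv:1710.10251.

Bai J, Ng S (2021) Matrix completion, counterfactuals, and factor analysis of missing data. *J. Amer. Statist. Assoc.* 116:1746–1763.

Beck A (2017) *First-Order Methods in Optimization* (SIAM).

Bordino A, Berrett TB, Klopp O (2026) Estimation of linear functionals in multilayer panels under staggered adoption. arXiv:2607.06330.

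Capponi A, Stojnic M (2024) Exact error in matrix completion: Approximately low-rank structures and missing blocks. arXiv:2401.00578.

Chen J (2023) Synthetic control as online linear regression. *Econometrica* 91:465–491.

Chen R (manuscript) Interplay between statistical accuracy and running time cost: A framework and cases.

Choi J, Yuan M (2023) Matrix completion when missing is not at random and its applications in causal panel data models. arXiv:2308.02364.

Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. *Proc. ITCS*. arXiv:1408.5099.

Gohberg I, Kailath T, Koltracht I (1985) Linear complexity algorithms for semiseparable matrices. *Integral Equations Operator Theory* 8:780–804.

Kwapień S, Pełczyński A (1970) The main triangle projection in matrix spaces and its applications. *Studia Math.* 34:43–68.

Mazumder R, Hastie T, Tibshirani R (2010) Spectral regularization algorithms for learning large incomplete matrices. *J. Machine Learning Res.* 11:2287–2322.

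Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *Proc. ICML*.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12:389–434.

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

Yan Y, Wainwright MJ (2024) Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.

Zhdanov F, Kalnishkan Y (2013) An identity for kernel ridge regression. *Theoret. Comput. Sci.* 473:157–178.

# Proofs of Statements

The overall result is deduced first. Its statistical ingredients come next, then the general results, and the optimization result last.

We use the classical bound on triangular truncation (Kwapień and Pełczyński 1970). With $g=1+\lceil\log_2T\rceil$,
$$
\|\mathcal S(X)\|\le g\|X\|,\qquad \|P_{\mathcal O}X\|\le g\|X\|,\qquad\|P^\perp_{\mathcal O}X\|\le g\|X\|. \tag{5}
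$$
To see this, assign each pair $s<t$, or $t_i<t$, to the dyadic interval whose two halves separate it. At each dyadic level the resulting rectangles have disjoint rows and disjoint columns, so the level contributes at most $\|X\|$. By duality, $\|P_{\mathcal O}X\|_*\le g\|X\|_*$.

We also use $\|\mathcal S(X)\|\le\sqrt2\|X\|_F$ and $\|L^*\|_*\le\sqrt{RNT}$.

## EC.1. Proof of Theorem 3

Since $\ell_h\le4$, we may assume $\rho_k\le c$. Then $\bar e\le\lambda/2$. Proposition 1(i), Proposition 2 and Theorem 1 give the first bound. The failure event contributes $O((N+T)^{-2})=O(\rho_k)$.

If (2) holds and $k\lambda/\sqrt{NT}\to\infty$, then $\delta_k=o(\lambda)$, $\rho_k\to(R\omega)^{4/5}$ and $\zeta\to0$. This gives the upper limit, and Theorem 2(a) gives the lower limit. For exact minimizers take $\delta=0$.

For the last claim, let $\alpha=\min\{1-p_c,\kappa/4\}$ and let every entry of $L^*$ be $1$. Let $t_i$ be uniform on $[T-1]$ with probability $\alpha$, and equal to $T$ otherwise. By (4), $\|P^\perp_{\mathcal O}L^{(k)}\|_F^2=o(Nh)$ with probability tending to one. Hence $\ell_h(L^{(k)})\to\alpha(1-\omega/2)\ge\alpha/2$ in probability. ∎

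## EC.2. Proof of Theorem 1

We may assume $\bar\rho=\rho+\sqrt{\rho\zeta}\le c$. Then $\rho\ge h/T$ and $e:=\bar e+\delta\le\lambda/2$. Work on the event of Proposition 1, and put
$$
\Delta=\tilde L-L^*,\quad \Xi=P_{\mathcal O}\Delta,\quad E=P_{\mathcal O}\varepsilon+G,\quad K=(\tilde L^\top\tilde L)^{1/2},\quad H=K+\lambda I.
$$
Stationarity and the form of the subdifferential of the nuclear norm give
$$
\lambda\Lambda=E-\Xi,\quad \|E\|\le e,\quad\|\Lambda\|\le1,\quad \tilde L=\Lambda K,\quad K=\tilde L^\top\Lambda. \tag{6}
$$

**Step 1: the basic inequality.** Let $L^0$ be any matrix that agrees with $L^*$ on $\mathcal O$. Then
$$
\lambda\|\tilde L\|_*=\lambda\langle\Lambda,L^0\rangle+\langle E,\tilde L-L^0\rangle-\|\Xi\|_F^2,
$$
and therefore
$$
(\lambda-e)\|\tilde L\|_*+\|\Xi\|_F^2\le(\lambda+e)\|L^0\|_*. \tag{7}
$$
Taking $L^0=L^*$ gives
$$
\operatorname{tr}K+\|\Xi\|_F^2/\lambda\le3\sqrt{RNT}. \tag{8}
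$$

If $t_i=T$, then $L_i^*=K\Lambda_i-\Xi_i$. So $L_i^*$ is the image of the vector $(K^{1/2}\Lambda_i,-\Xi_i/\sqrt\lambda)$ under the matrix $D=[K^{1/2},\sqrt\lambda I]$. Since $DD^\top=H$, we have $D^\top H^{-1}D\preceq I$, and hence
$$
L_i^{*\top}H^{-1}L_i^*\le\Lambda_i^\top K\Lambda_i+\|\Xi_i\|^2/\lambda.
$$
Summing over these rows and using $\|\Lambda\|\le1$ and (8),
$$
\operatorname{tr}(L_c^*H^{-1}L_c^{*\top})\le3\sqrt{RNT}. \tag{9}
$$

**Step 2: the imputations are kernel forecasts.** Let $P$ be the projection onto the first $t_i$ coordinates. By (6),
$$
(\lambda I+KP)\tilde L_i=KPL_i^*+KE_i.
$$
Solving this equation gives
$$
\tilde L_i=KP(\lambda I+PKP)^{-1}L_i^*+K^{1/2}(\lambda I+K^{1/2}PK^{1/2})^{-1}K^{1/2}E_i.
$$
For $t>t_i$ it follows that
$$
\Delta_{it}=-f_{it}(H)+\eta_{it},\qquad|\eta_{it}|\le\lambda^{-1}\sqrt{K_{tt}}\,\|K^{1/2}E_i\|.
$$

The set $\mathcal W_h$ has at most $h$ cells in each row and at most $2\bar n$ in each column. Also $\sum_i\|K^{1/2}E_i\|^2\le e^2\operatorname{tr}K$. By Cauchy–Schwarz and (8),
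$$
\frac1{Nh}\sum_{\mathcal W_h}|\eta_{it}|\le\frac{e\sqrt{2\bar nh}\,\operatorname{tr}K}{\lambda Nh}\le C\sqrt R\,\frac e\lambda\sqrt{1+\zeta}\le C\bar\rho.
$$
The clipped squared error in a cell is at most $2\min\{4,f_{it}(H)^2\}+4|\eta_{it}|$. It remains to bound the first of these terms.

**Step 3: the kernel is nearly semiseparable.** Write $L^*=UV^\top$, where $U$ has $R$ orthonormal columns, and set $W=\Lambda^\top U$. Each row of $V$ has squared norm at most $N$, and $\|W\|_F^2\le R$.

Let $\Delta^\perp=P_{\mathcal O}^\perp\Delta$. Since $P^\perp_{\mathcal O}\Lambda=P^\perp_{\mathcal O}G/\lambda$, the identity $K=\tilde L^\top\Lambda$ becomes
$$
K=VW^\top+\Xi^\top\Lambda+\lambda^{-1}(\Delta^\perp)^\top P_{\mathcal O}^\perp G+(\Delta^\perp)^\top P_{\mathcal O}\Lambda.
$$
Unit $i$ contributes to entry $(s,t)$ of the last term only if $t\le t_i<s$. So that term vanishes on and above the diagonal.

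Now apply $\mathcal S$, which fixes the symmetric matrix $K$. We have $\|\Xi\|\le3\lambda/2$ by (6) and $\|\Delta\|_F\le4\sqrt{RNT}$ by (8). With (5), this gives
$$
\|K-\mathcal S(VW^\top)\|\le\tfrac32g\lambda+6\sqrt{RNT}\,\delta/\lambda.
$$
Let $\mu$ be $\lambda$ plus the right-hand side. Then $0\prec H\preceq H^\sharp:=\mu I+\mathcal S(VW^\top)$. Schur complements are monotone, so $S_H(a,b)\preceq S_{H^\sharp}(a,b)$.

**Step 4: discarding cohorts.** Put $x=Rh/T$, $u=x^{-1/5}$ and $\nu=\sqrt{Nhu}$, and apply Lemma 1 to $H^\sharp$. The intervals $I_j=(\tau_j,\tau_{j+2}]$ cover each period at most twice, so
$$
\sum_j\|W_{I_j}\|_F^2\le2R,\qquad\sum_j(\phi_{\tau_j}-\phi_{\tau_{j+2}})\le2R/\nu.
$$
Thus all but at most $m=4Ru$ cohorts satisfy both $\|W_{I_j}\|_F^2\le1/u$ and $\phi_{\tau_j}-\phi_{\tau_{j+2}}\le1/(\nu u)$. For these cohorts $\|(V+\nu W)_{I_j}\|^2\le6Nh$, and so
$$
\|S_H(\tau_j,\tau_{j+2})\|\le s:=2\mu+12\sqrt{Nh}\,u^{-3/2}.
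$$
By (9),
$$
\frac{mh}T+\frac{s\operatorname{tr}(L_c^*H^{-1}L_c^{*\top})}{NT}\le4ux+36x^{1/2}u^{-3/2}+6\mu\sqrt{\frac R{NT}}\le C\rho.
$$
Proposition 1(iii) completes the proof. ∎

## EC.3. Proof of Theorem 2

Put
$$
r=\lfloor R/2\rfloor,\qquad m=\lceil(r\omega)^{-1/5}\rceil,\qquad\alpha=\min\{1-p_c,\kappa/4\}.
$$
Since $r\omega\le1/2$, we have $2\le m\le2(r\omega)^{-1/5}$. These numbers stay fixed as $N,T\to\infty$, and all limits below are in probability.

**Step 1: the design.** For $l\in[m]$ and $q\in[r]$, define
$$
\pi_{lq}=\frac\alpha m\quad(l<m),\qquad\pi_{mq}=1-\alpha+\frac{\alpha(r-q)}{mr}.
$$
Lay out segments $(l,q)$ along the time axis in lexicographic order. We call $l$ the stage. Each segment consists of the following three parts, in this order:

- a gap of length $\lfloor T/(2mr)\rfloor$;
- a short block $J_{lq2}$ of length $\lfloor\pi_{lq}T/(4rm^4)\rfloor$;
- a long block $J_{lq1}$ of length $\lfloor\pi_{lq}T/(4r)\rfloor$.

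Since $\sum_l\pi_{lq}\le1$, the total length is less than $T$.

With probability $\alpha$ let $t_i$ be uniform on the union of the gaps, and otherwise let $t_i=T$. Then (1) holds for large $T$. For each unit, the two blocks of a segment are both observed or both missing. Let $j_q(i)$ be the number of stages $l$ for which unit $i$ has the blocks of segment $(l,q)$ observed. Then $\mathbb P(j_q(i)=j)=\pi_{jq}$ for $j\in[m]$.

**Step 2: the truth and a competitor.** Give each unit a type $a_i\in\{1,2\}$ and signs $\xi_i\in\{\pm1\}^r$, with all $2^{r+1}$ combinations in asymptotically equal proportions. For $0\le l\le m$, let $\chi_l=l\bmod2$ and
$$
B_l=\begin{pmatrix}l/m&\chi_l\\ \chi_l/m^2&l/m\end{pmatrix}.
$$
For $t\in J_{lqb}$, set
$$
L^*_{it}=\xi_{iq}B_l(a_i,b),\qquad L^0_{it}=\xi_{iq}B_{\min\{l,j_q(i)\}}(a_i,b),
$$
and let both matrices vanish outside the blocks.

Both matrices have entries in $[-1,1]$, and they agree on $\mathcal O$. The columns of $L^*$ lie in the span of the $2r$ vectors $(\xi_{iq}\mathbb 1\{a_i=a\})_{i\le N}$, so its rank is at most $R$.

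**Step 3: the competitor has large error.** Fix $l<m$ and $q$. Since $mr\omega<2$, the gap of segment $(l,q)$ is eventually longer than $h/4$. Also $|J_{lq2}|\le\omega T/4$.

Consider the type-1 units that adopt in the last $\lfloor h/4\rfloor$ periods of this gap. There are $(1+o(1))\alpha Nh/(4T)$ of them. For each of them, the whole block $J_{lq2}$ is scored, and on that block $|L^0_{it}-L^*_{it}|=|\chi_{l-1}-\chi_l|=1$. Summing over the $(m-1)r$ segments gives
$$
\ell_h(L^0)\ge\frac{\alpha^2(m-1)}{16m^5}-o(1)\ge\frac{\alpha^2}{512}(r\omega)^{4/5}-o(1).
$$
We have $r\ge R/3$, clipping is a contraction, and $h/T\to\omega>0$. It therefore suffices to prove
$$
\|\tilde L-L^0\|_F=o(\sqrt{NT}). \tag{10}
$$

**Step 4: the competitor is positive semidefinite in suitable bases.** Let $\Phi$ and $\Psi$ have $2mr$ columns each, given by
$$
\Phi_{i,(jqa)}=\frac{\xi_{iq}\mathbb 1\{j_q(i)=j,\ a_i=a\}}{\sqrt{N\pi_{jq}/2}},\qquad
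\Psi_{t,(lqb)}=\frac{\mathbb 1\{t\in J_{lqb}\}}{\sqrt{|J_{lqb}|}}.
$$
Then $\Psi^\top\Psi=I$. The law of large numbers and the balance of the signs give $\Phi^\top\Phi\to I$.

Since $B_0=0$, we have $L^0/\sqrt{NT}=\Phi\Sigma_T\Psi^\top$, where $\Sigma_T\to\Sigma$ and
$$
\Sigma_{(jqa),(lq'b)}=\mathbb 1\{q=q'\}\sqrt{\frac{\pi_{jq}\pi_{lq}}{8r}}\;M_{\min\{j,l\}}(a,b),\qquad M_l=B_l\operatorname{diag}(1,m^{-2}).
$$
Here $M_0=0$ and
$$
M_l-M_{l-1}=\frac1m\begin{pmatrix}1\\ \pm1/m\end{pmatrix}\begin{pmatrix}1&\pm1/m\end{pmatrix}\succeq0.
$$
Writing $M_{\min\{j,l\}}=\sum_n\mathbb 1\{n\le j\}\mathbb 1\{n\le l\}(M_n-M_{n-1})$ shows that $\Sigma$ is symmetric and positive semidefinite. In particular, $\|L^0\|_*/\sqrt{NT}\to\operatorname{tr}\Sigma$.

**Step 5: the estimator converges to the competitor.** With probability tending to one, $\|P_{\mathcal O}\varepsilon\|\le\bar e=o(\lambda)$. In case (a), inequality (7) holds with $e=o(\lambda)$. In case (b), $L^0$ lies in the box, and comparing $F(\tilde L)$ with $F(L^0)$ gives
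$$
(\lambda-\bar e)\|\tilde L\|_*+\tfrac12\|P_{\mathcal O}(\tilde L-L^0)\|_F^2\le(\lambda+\bar e)\|L^0\|_*+o(\lambda\sqrt{NT}).
$$
In both cases, $\bar L=\tilde L/\sqrt{NT}$ satisfies
$$
\|\bar L\|_*\le\operatorname{tr}\Sigma+o(1),\qquad\|P_{\mathcal O}(\bar L-L^0/\sqrt{NT})\|_F\to0.
$$

Let $A=\Phi^\top\bar L\Psi$. If $(l,q')\le(j,q)$ lexicographically, the entry $A_{(jqa),(lq'b)}$ involves only observed cells. It therefore converges to the corresponding entry of $\Sigma$. These entries include the diagonal and at least one entry of every transposed pair.

Every limit point $A_\infty$ thus satisfies $\|A_\infty\|_*\le\operatorname{tr}\Sigma=\operatorname{tr}A_\infty$. This forces $A_\infty$ to be symmetric and positive semidefinite, and symmetry then gives $A_\infty=\Sigma$. Hence $A\to\Sigma$.

Replace $\Phi$ by $\Phi(\Phi^\top\Phi)^{-1/2}$, which changes none of these limits. For unit vectors $y,z$,
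$$
\|yz^\top-\Phi\Phi^\top yz^\top\Psi\Psi^\top\|_F^2=1-\|\Phi^\top y\|^2\|\Psi^\top z\|^2\le2\big(1-\langle\Phi^\top y,\Psi^\top z\rangle\big).
$$
Apply this to each term of the SVD of $\bar L$. The triangle inequality and Cauchy–Schwarz give
$$
\|\bar L-\Phi A\Psi^\top\|_F^2\le2\|\bar L\|_*\big(\|\bar L\|_*-\operatorname{tr}A\big)\to0.
$$
This proves (10). ∎

## EC.4. Proof of Theorem 4

**Lower bound.** Use the adoption law from the end of EC.1, and put $b=\lfloor h/2\rfloor\ge h/3$. For $q\in[R]$, set $L^*_{it}=\xi_{iq}$ on the block $qb<t\le(q+1)b$, where the $\xi_{iq}$ are independent uniform signs. Set all other entries to zero. The blocks fit because $(R+1)b\le Rh\le T$, and the rank is at most $R$.

The event $(q-1)b<t_i\le qb$ has probability at least $\alpha b/T$. On this event, all $b$ cells of block $q$ are scored, and $\xi_{iq}$ is independent of the data. Each of these cells has expected squared error at least $1$. The Bayes risk is therefore at least
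$$
\frac{\alpha Rb^2}{Th}\ge\frac{\alpha Rh}{9T}.
$$

**Upper bound.** We may assume $\bar\rho=\rho_*+\sqrt{\rho_*\zeta}\le c$, and we apply Proposition 1 with $\rho=\rho_*$. If $\|\varepsilon_c\|\le\bar e$, then $\|\check L-L_c^*\|\le2\bar e$. Consequently
$$
\|H_J\|\le5\gamma\ \text{ for }|J|\le2h,\qquad\|H\|\le(1+2T)\gamma,\qquad L_c^{*\top}L_c^*\preceq2H.
$$
It follows that $S_j:=S_H(\tau_j,\tau_{j+2})$ satisfies $\gamma I\preceq S_j\preceq5\gamma I$, and that $\operatorname{tr}(L_c^*H^{-1}L_c^{*\top})\le2R$. Since $R\gamma/(NT)\le C\rho_*$, Proposition 1(iii) with $m=0$ and $s=5\gamma$ bounds the contribution of the $f_{it}(H)$ by $C\bar\rho$.

The remaining error is $w_{it}^\top\varepsilon_i$, where $w_{it}=H_{[t_i]}^{-1}H_{[t_i],t}$ is padded with zeros. Condition on the adoption times and on $\varepsilon_c$, and suppose that $\|\varepsilon_c\|\le\bar e$ and that Proposition 1(ii) holds. The conditional second moment of this error is at most $\sigma^2\|w_{it}\|^2$.

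Let $i$ belong to cohort $j$, and let $z$ be the $t$-th coordinate vector minus $w_{it}$. Since $t_i\ge\tau_j$,
$$
\gamma(1+\|w_{it}\|^2)\le z^\top Hz\le(S_j)_{tt}.
$$
Using $y-1\le5\log y$ on $[1,5]$, we obtain
$$
\sum_{t:(i,t)\in\mathcal W_h}\|w_{it}\|^2\le\operatorname{tr}(S_j/\gamma-I)\le5\log\det(S_j/\gamma).
$$
The last log-determinant is the increment over $(\tau_j,\tau_{j+2}]$ of the nondecreasing function $a\mapsto\log\det(H_{[a]}/\gamma)$. Its sum over $j$ is at most $2\log\det(H/\gamma)\le2R\log(1+2T)$.

The noise therefore contributes at most
$$
C\frac{\bar n}{Nh}\,\sigma^2R\log T\le C(1+\zeta)\rho_*\le C\bar\rho.
$$
The failure event of Proposition 1 contributes at most $4(N+T)^{-2}\le4\rho_*$. ∎

## EC.5. Proof of Proposition 1

We use three published results.

- **Vershynin (2018), Theorem 4.4.5.** An $N\times T$ matrix with independent centered $\sigma$-sub-Gaussian entries has norm at most $C'\sigma(\sqrt N+\sqrt T+y)$ with probability at least $1-2\exp(-y^2)$, where $C'$ is absolute.
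- **Tropp (2012), Theorem 1.1.** Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\theta$. If $y\ge6\|\mathbb EX\|$, then $\mathbb P(\|X\|\ge y)\le d\,2^{-y/\theta}$. If $\mathbb EX\succeq pI$, then $\mathbb P(\lambda_{\min}(X)\le p/2)\le d\exp(-p/(8\theta))$.
- **Cohen et al. (2015), Lemma 1.** For $u_1,\dots,u_N\in\mathbb R^R$ and $\theta>0$, there are weights $w_i\in[0,1]$, at most $R/\theta$ of them different from $1$, such that $w_i^2u_i^\top Q^+u_i\le\theta$ for all $i$, where $Q=\sum_iw_i^2u_iu_i^\top$.

Part (i) follows from the first result, conditionally on $\mathcal O$. Part (ii) follows from the second with $d=1$ and a union bound, because $\log(N+T)\le\zeta Nh/T$.

**Step 1: cohorts are dominated by the never-treated units.** Write $L^*=UV^\top$, and apply the third result to the rows $u_i$ of $U$ with $\theta=R/(N\sqrt{\rho\zeta})$. The set $\mathcal E=\{i:w_i\ne1\}$ is deterministic and has at most $N\sqrt{\rho\zeta}$ elements. Moreover,
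$$
\theta\log(N+T)=\frac hT\sqrt{\zeta/\rho}\le\sqrt{\rho\zeta}\le c.
$$

The vectors $y_i=w_i(Q^+)^{1/2}u_i$ satisfy $\|y_i\|^2\le\theta$, and $\sum_iy_iy_i^\top$ is the identity on the range of $Q$. By (1), the second result and a union bound, the following hold on that range with the required probability:
$$
\sum_{i:t_i=T}y_iy_i^\top\succeq\frac{p_c}2I,\qquad\sum_{i\in\text{cohort }j}y_iy_i^\top\preceq C\Big(\frac hT+\theta\log(N+T)\Big)I\quad\text{for all }j.
$$
Undo the normalization and conjugate by $V$. Since all weights are at most $1$, and equal $1$ outside $\mathcal E$, we get
$$
\sum_{i\in\text{cohort }j,\ i\notin\mathcal E}L_i^*L_i^{*\top}\preceq\beta\,L_c^{*\top}L_c^*,\qquad\beta=C\,\frac hT\,\frac{\bar\rho}\rho. \tag{11}
$$
This event does not involve $H$.

**Step 2: telescoping.** Let $\Gamma_a$ be $H_{[a]}^{-1}$ padded with zeros to size $T\times T$, with $\Gamma_0=0$. For $x\in\mathbb R^T$, let $f$ be the vector of errors made in forecasting $x_{(a,b]}$ from $x_{[a]}$. The block inversion formula gives
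$$
x^\top(\Gamma_b-\Gamma_a)x=f^\top S_H(a,b)^{-1}f. \tag{12}
$$
In particular, $\Gamma_a$ increases with $a$.

If $a\le a'<b'\le b$, then $S_H(a',b')$ is a Schur complement in a principal submatrix of $S_H(a,b)$, so its norm is no larger. Hence, if $i$ belongs to a cohort $j$ with $\|S_H(\tau_j,\tau_{j+2})\|\le s$,
$$
\sum_{t:(i,t)\in\mathcal W_h}f_{it}(H)^2\le s\,L_i^{*\top}(\Gamma_{\tau_{j+2}}-\Gamma_{\tau_j})L_i^*.
$$
Sum this over such units outside $\mathcal E$, using (11) and $\sum_j(\Gamma_{\tau_{j+2}}-\Gamma_{\tau_j})\preceq2H^{-1}$. Bound every other scored cell by $4$. The left side of (iii) is then at most
$$
4\sqrt{\rho\zeta}+\frac{4m\bar n}N+\frac{2\beta s}{Nh}\operatorname{tr}(L_c^*H^{-1}L_c^{*\top}).
$$
Finally, $\rho\zeta\le1$ implies $1+\zeta\le\bar\rho/\rho$. This gives (iii). ∎

## EC.6. Proof of Lemma 1

With $\Gamma_a$ as above, put
$$
M_a=V^\top\Gamma_aV,\qquad A_a=M_a+\nu I,\qquad\phi_a=\operatorname{tr}A_a^{-1}.
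$$
The sequence $\phi_a$ starts at $R/\nu$ and is nonincreasing.

Fix $J=(a,b]$, and write
$$
S=S_H(a,b),\qquad \tilde V=V_J-W_JM_a,\qquad Z=V_J+\nu W_J.
$$
Because $H_{[a],J}=V_{[a]}W_J^\top$, we have
$$
S=H_J-W_JM_aW_J^\top=\mu I+\mathcal S(\tilde VW_J^\top).
$$
For the same reason, $\tilde V$ is the error made in forecasting $V_J$ from $V_{[a]}$. By (12),
$$
A_b=A_a+\tilde V^\top S^{-1}\tilde V.
$$

Now $W_J=(Z-\tilde V)A_a^{-1}$. Substituting this into the formula for $S$ gives
$$
\bar S:=S+\tilde VA_a^{-1}\tilde V^\top=\mu I+\mathcal S(\tilde VA_a^{-1}Z^\top).
$$
The Woodbury identity gives
$$
A_a^{-1}-A_b^{-1}=A_a^{-1}\tilde V^\top\bar S^{-1}\tilde VA_a^{-1}.
$$
Taking traces shows that $\|\tilde VA_a^{-1}\|_F^2\le\|\bar S\|(\phi_a-\phi_b)$. Therefore
$$
\|\bar S\|\le\mu+\|Z\|\sqrt{2\|\bar S\|(\phi_a-\phi_b)}\le\mu+\tfrac12\|\bar S\|+\|Z\|^2(\phi_a-\phi_b).
$$
Since $0\prec S\preceq\bar S$, the lemma follows. ∎

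## EC.7. Proof of Proposition 2

The optimality condition for soft thresholding is
$$
P_{\mathcal O}Y+P_{\mathcal O}^\perp L^{(k-1)}-L^{(k)}=\lambda\Lambda^{(k)},\qquad\Lambda^{(k)}\in\partial\|L^{(k)}\|_*. \tag{13}
$$
So $L^{(k)}$ is $d_k$-stationary, where $d_k=\|L^{(k)}-L^{(k-1)}\|_F$. The iteration map is nonexpansive, so $d_k$ is nonincreasing.

Let $\hat L$ minimize $F$. The standard estimates for proximal gradient descent (Beck 2017, Chapter 10) are
$$
\tfrac12d_j^2\le F(L^{(j-1)})-F(L^{(j)}),\qquad F(L^{(j)})-F(\hat L)\le\frac{\|\hat L\|_F^2}{2j}.
$$
With $j=\lfloor k/2\rfloor$ they give $(k-j)d_k^2\le\|\hat L\|_F^2/j$, and so $d_k\le3\|\hat L\|_F/k$. Inequality (7) with $e=\lambda/2$ gives $\|\hat L\|_F\le\|\hat L\|_*\le3\sqrt{RNT}$. This proves the first claim.

For (4), note that $L^{(1)}$ minimizes $\frac12\|P_{\mathcal O}Y-L\|_F^2+\lambda\|L\|_*$. This function is at least $F$ everywhere and equals $F$ at $P_{\mathcal O}L^*$. Hence $F(L^{(k)})\le F(L^{(1)})\le F(P_{\mathcal O}L^*)$. Expanding this inequality and using $\|P_{\mathcal O}\varepsilon\|\le\lambda/2$,
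$$
\|L^{(k)}\|_*\le3\|P_{\mathcal O}L^*\|_*\le3g\sqrt{RNT}.
$$
By (13), $P_{\mathcal O}^\perp L^{(k)}=-\lambda\sum_{j\le k}P_{\mathcal O}^\perp\Lambda^{(j)}$, which has operator norm at most $gk\lambda$ by (5). Therefore
$$
\|P_{\mathcal O}^\perp L^{(k)}\|_F^2=\langle P_{\mathcal O}^\perp L^{(k)},L^{(k)}\rangle\le3g^2k\lambda\sqrt{RNT}.\qquad∎
$$
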